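\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Goal}{\mathcal{G}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{tv}}}

\title{Simple Proofs for the Approximation of Euclidean by Imprecise Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A Markov decision process on a continuous domain can be abstracted into a finite, imprecise one by partitioning its states. Jaeger, Bacci, Bacci, Larsen and Jensen proved that, over a finite horizon, the imprecision vanishes as the partition becomes fine. We derive their theorem from one pointwise inequality between the probabilities of a run under two adversaries. The argument needs no recursion over the horizon, no coupling and no auxiliary lemma. We also give a short proof of their companion theorem, that the abstraction yields correct bounds on the total cost, which makes no use of value iteration. Together, the two theorems give convergence of the bounds when the expected time to reach the goal is uniformly bounded. An example shows that convergence can fail otherwise.
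\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) describe a controller that repeatedly chooses an action, pays a cost, and moves to a random successor state. When states record quantities such as position or time, they form a subset of $\mathbb{R}^K$, and one speaks of a Euclidean MDP (EMDP)~\cite{teaching}. To compute with such a model, one can cut its state space into finitely many regions. The states of a region differ in their costs and transition probabilities, so the result is an imprecise MDP (IMDP), in which an adversary selects among the possible values.

For example, take a walker who must reach a finishing line before a deadline, and whose position and time are known only up to a grid cell. A friendly adversary may treat her as being at the best point of each cell, and a hostile one as being at the worst. The grid is useful if these two adversaries produce nearly the same outcome.

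The main theorem of Jaeger et al.~\cite[Theorem~4]{source} says that for a continuous EMDP, a fixed horizon $N$ and a fine enough partition, any two adversaries produce nearly the same distribution of runs and nearly the same expected cost. Its proof is a simultaneous induction on these two claims, with a tolerance that is reduced at each step, and it rests on a two-part lemma about total variation.

Our proof compares the two distributions $P^+,P^-$ directly. In the quotient $P^-/P^+$ the strategy cancels, leaving $N$ ratios of transition probabilities. Let $r_1,\dots,r_N$ be these ratios, capped at $1$. If the adversaries' transition distributions are within total variation $\eta$, then each $1-r_i$ has $P^+$-mean at most $\eta$. So the expectations of any $[0,1]$-valued function $f$ satisfy
\[
P^-[f]\;\geq\;P^+[f\,r_1\cdots r_N]\;\geq\;P^+[f]-N\eta .
\]
The two claims follow from two choices of $f$. This paper contributes the following:
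\begin{itemize}
\item We prove the main theorem at full strength by this argument (Theorem~\ref{thm:main}). The proof uses only the definitions, and is independent of our other results.
\item We prove that the IMDP bounds are correct and improve under refinement (Theorem~\ref{thm:bounds}, which is \cite[Theorem~3]{source}). The original proof depends on two convergence theorems for value iteration. Ours needs neither.
\item We deduce that the total cost bounds converge under a termination condition (Corollary~\ref{cor:total}), and show that the unconditional convergence conjectured in~\cite{source} is false (Example~\ref{ex:conj}).
\end{itemize}

\paragraph{Related Work.}
\emph{Simulation lemmas} compare the values of one strategy in two similar MDPs, and Theorem~\ref{thm:main} belongs to this family. The original lemma of Kearns and Singh~\cite{ks} compares path probabilities factor by factor, after setting aside paths with an unlikely transition. Later proofs use a recursion for value functions, or one for the overlap of state distributions. Lobel and Parr~\cite{lp} present both, and obtain sharp constants from the second. These two recursions do not by themselves address distributions of whole runs.

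\emph{Distances between distributions of runs} are bounded sharply by Bian and Abate~\cite{ba}, who treat the more general case of approximately bisimilar chains by induction and a matching theorem. The linear bound $N\eta$ is folklore, and passing from it to expected costs is standard (cf.~\cite[Lemma~6.3]{fr}). The shortest proofs known to us either build a step-by-step coupling or telescope over processes that switch from one kernel to the other. Our argument builds no auxiliary process. Its advantage over these two proofs is modest, and we do not claim the inequality as new. The idea of bounding a likelihood ratio from below and averaging the deficit comes from cryptography, where it appears in Patarin's H-coefficient technique~\cite{patarin} and the expectation method of Hoang and Tessaro~\cite{ht}.

\emph{Abstraction by partitioning} is known to give correct bounds on reachability probabilities~\cite{knp,wz,schmidt}. Replacing a function by its infimum or supremum on each region, as we do, is familiar from the abstract interpretation approach of Wachter and Zhang~\cite{wz}. We apply it to the cost of a single strategy, together with two classical tools for non-negative costs, supersolutions and vanishing discounts (cf.~\cite{strauch,blackwell}). Gracia and Lahijanian~\cite{gl} prove finite horizon convergence of abstractions under different hypotheses, for temporal logic objectives.

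\section{Euclidean MDP and Expected Cost}

We use the models of~\cite{source}, and the convention $0\cdot\infty=0$.

\begin{definition}[Euclidean MDP]
An \emph{MDP} consists of a measurable space $\St$, a finite action set $\Act$, and for each action $a$ a transition kernel $s\mapsto T(s,a)$ on $\St$ and a measurable cost $\Cost(\cdot,a):\St\to[0,\infty)$. An \emph{EMDP} $\M=(\St,\Goal,\Act,T,\Cost)$ is an MDP on a Borel set $\St\subseteq\mathbb{R}^K$, with a Borel set $\Goal\subseteq\St$ of goal states on which $T(s,a)(\Goal)=1$ and $\Cost(s,a)=0$.
\end{definition}

\begin{definition}[Strategy, Expected Cost]
A \emph{strategy} $\sigma$ is a measurable map from states to distributions on $\Act$. From an initial state $s_1=s$ it generates a random run $s_1a_1s_2a_2\cdots$, where $a_i$ is drawn from $\sigma(s_i)$ and $s_{i+1}$ from $T(s_i,a_i)$. We write $\E_\sigma(s)\in[0,\infty]$ for the expectation of $\sum_i\Cost(s_i,a_i)$, and put $\E_\M(s):=\inf_\sigma\E_\sigma(s)$.
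\end{definition}

The cost and the transition operator of one step under $\sigma$ are
\[
\Cost_\sigma(s):=\sum_a\sigma(s)(a)\,\Cost(s,a),\qquad
T_\sigma f(s):=\sum_a\sigma(s)(a)\int f\,\mathrm{d}T(s,a).
\]
Step $i+1$ has expected cost $T_\sigma^i\Cost_\sigma$. By monotone convergence, summing over the steps and then splitting off the first gives
\begin{equation}\label{eq:series}
\E_\sigma=\sum_{i\geq0}T_\sigma^i\Cost_\sigma=\Cost_\sigma+T_\sigma\E_\sigma .
\end{equation}

\section{Imprecise MDP}

\begin{definition}[Imprecise MDP]
An \emph{IMDP} has a finite state set $\A$ and a finite action set $\Act$. Each pair $(\nu,a)\in\A\times\Act$ carries a non-empty closed set $T^*(\nu,a)$ of distributions on $\A$, and a non-empty closed set $\Cost^*(\nu,a)\subseteq[0,\infty)$ of costs. A designated set of goal states is absorbing and cost-free under all these choices.
\end{definition}

\begin{definition}[Adversary, Lower/Upper Expected Cost]
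An \emph{adversary} $\alpha$ selects $\alpha_T(\nu,a)\in T^*(\nu,a)$ and $\alpha_C(\nu,a)\in\Cost^*(\nu,a)$ for every $(\nu,a)$. This yields an MDP on $\A$. For a strategy $\tau$ in it, we write $\Cost_{\tau,\alpha}$, $T_{\tau,\alpha}$, $\E_{\tau,\alpha}$ for the objects in~\eqref{eq:series}, and define pointwise
\[
\E^{\min}:=\inf_\tau\inf_\alpha\E_{\tau,\alpha},\qquad
\E^{\max}:=\inf_\tau\sup_\alpha\E_{\tau,\alpha}.
\]
\end{definition}

In~\cite{source} these extrema are written as minima and maxima. We never need them to be attained.

\section{Approximation by Partitioning}

Let $\M$ be an EMDP with compact state space. A \emph{partition} $\A$ divides $\St$ into finitely many non-empty Borel \emph{regions}, each contained in $\Goal$ or disjoint from it. We write $[s]_\A$ for the region of $s$, $\delta(\A)$ for the largest diameter of a region, and $\A\sqsubseteq\B$ if every region of $\B$ lies in one of $\A$.

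\begin{definition}[Induced IMDP]
Let $T_\A(s,a)$ be the distribution $\nu\mapsto T(s,a)(\nu)$ on $\A$. The IMDP $\M_\A$ has the regions as states, the regions inside $\Goal$ as goal states, and the closures
\[
T_\A^*(\nu,a):=\overline{\{T_\A(s,a)\mid s\in\nu\}},\qquad
\Cost_\A^*(\nu,a):=\overline{\{\Cost(s,a)\mid s\in\nu\}}
\]
as its sets of choices. Its lower and upper expected costs are denoted $\E_\A^{\min}$, $\E_\A^{\max}$.
\end{definition}

\subsection{Correctness of the Bounds}

Say that an IMDP \emph{abstracts} an MDP with the same actions \emph{through} a measurable surjection $\phi$ from MDP states to IMDP states if, for all $s$ and $a$,
\[
T^\phi(s,a)\in T^*(\phi(s),a)\quad\text{and}\quad\Cost(s,a)\in\Cost^*(\phi(s),a),
\]
where $T^\phi(s,a)$ is the image of $T(s,a)$ under $\phi$. The two models can then be compared one strategy at a time. All proofs are in the appendix.

\begin{restatable}{lemma}{transfer}\label{lem:transfer}
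Let an IMDP abstract an MDP through $\phi$.
\begin{description}
\item[A] For every MDP strategy $\sigma$ there are $\tau,\alpha$ with $\E_{\tau,\alpha}\circ\phi\leq\E_\sigma$. If $\sigma=\tau'\circ\phi$, one can take $\tau=\tau'$.
\item[B] Every IMDP strategy $\tau$ satisfies $\E_{\tau\circ\phi}\leq\sup_\alpha\E_{\tau,\alpha}\circ\phi$.
\end{description}
\end{restatable}

\begin{restatable}{theorem}{bounds}\label{thm:bounds}
For all partitions $\A\sqsubseteq\B$ and all $s\in\St$,
\[
\E_\A^{\min}([s]_\A)\leq\E_\B^{\min}([s]_\B)\leq\E_\M(s)\leq\E_\B^{\max}([s]_\B)\leq\E_\A^{\max}([s]_\A).
\]
\end{restatable}

\subsection{Precision of the Bounds}

The total variation distance is $\dtv(p,q):=\sup_B\,(p(B)-q(B))$, taken over all events $B$. On a finite set the supremum is attained at $\{p>q\}$, so that
\begin{equation}\label{eq:tv}
\dtv(p,q)=\sum_\nu\max\{p(\nu)-q(\nu),0\}.
\end{equation}

\begin{definition}[Continuous EMDP]\label{def:cont}
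$\M$ is \emph{continuous} if every $\Cost(\cdot,a)$ is continuous, and for every $\eta>0$ there is $\delta>0$ such that $\dtv(T(s,a),T(s',a))\leq\eta$ for all $a$ whenever $s,s'$ share a region of a partition with $\delta(\A)\leq\delta$.
\end{definition}

Given an initial region $\nu_1$, let $P^N_{\tau,\alpha}$ be the distribution of the run prefix $\nu_1a_1\cdots\nu_Na_N\nu_{N+1}$ in $\M_\A$, and let $\E^N_{\tau,\alpha}$ be the expectation of $\sum_{i=1}^N\alpha_C(\nu_i,a_i)$. Omitting $\nu_{N+1}$ from the prefix can only decrease total variation, so the main theorem covers that convention too.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $\M$ be continuous, $N\geq1$ and $\epsilon>0$. There is $\delta>0$ such that
\[
|\E^N_{\tau,\alpha^+}-\E^N_{\tau,\alpha^-}|\leq\epsilon
\qquad\text{and}\qquad
\dtv(P^N_{\tau,\alpha^+},P^N_{\tau,\alpha^-})\leq\epsilon
\]
for every partition $\A$ with $\delta(\A)\leq\delta$, every initial region, every strategy $\tau$ on $\A$, and all adversaries $\alpha^+,\alpha^-$.
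\end{restatable}

The proof does not use stationarity, and applies unchanged when the strategy and the adversaries depend on the history. For total costs we obtain the following consequence. It covers, in particular, every continuous EMDP that reaches its goal within a fixed number of steps.

\begin{restatable}{corollary}{total}\label{cor:total}
Let $\M$ be continuous. Suppose that, for all strategies and initial states, the expected number of steps outside $\Goal$ is at most $H<\infty$. Then for every $\epsilon>0$ there is $\delta>0$ such that $\delta(\A)\leq\delta$ implies $\E_\A^{\max}\leq\E_\A^{\min}+\epsilon$.
\end{restatable}

By Theorem~\ref{thm:bounds}, both bounds then converge uniformly to $\E_\M$.

\section{An Example}

Conjecture~1 of~\cite{source} asserts that, for every continuous EMDP, both bounds converge to $\E_\M$ along any refining sequence of partitions with $\delta(\A_i)\to0$. The upper bound need not converge.

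\begin{example}\label{ex:conj}
Let $\St=[0,1]\cup\{2\}$ and $\Goal=\{2\}$, with a single action. A state $s\in[0,1]$ has cost $s$ and moves to $0$ with probability one. This EMDP is continuous, and $\E_\M(0)=0$. For $i\geq1$, let $\A_i$ consist of $\{2\}$ and the dyadic intervals of length $2^{-i}$. The region $[0,2^{-i})$ is absorbing, and its cost set is $[0,2^{-i}]$. An adversary can therefore charge $2^{-i}$ at every step, so $\E^{\max}_{\A_i}([0]_{\A_i})=\infty$ for all $i$.
\end{example}

The example also shows that $\delta$ in Theorem~\ref{thm:main} must in general depend on $N$.

\section{Conclusion}

Both approximation guarantees of~\cite{source} can be proved by fixing one strategy and never optimizing over actions. Precision over a finite horizon follows from a lower bound on the likelihood ratio of a run. Correctness follows by letting the adversary imitate the cheapest or the most expensive states of each region. Value iteration remains a way to compute the bounds, but is not needed to justify them.

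\appendix
\section{Proof of the Main Theorem}

\mainthm*
\begin{proof}
Since $\St$ is compact and $\Act$ is finite, the costs are uniformly continuous and bounded by some $c>0$. Put $\eta:=\epsilon/(N+N^2c)$. By Definition~\ref{def:cont}, choose $\delta$ so that $\Cost(\cdot,a)$ and $T(\cdot,a)$ vary by at most $\eta$ on each region whenever $\delta(\A)\leq\delta$. Restricting distributions to unions of regions and taking closures preserve these bounds. Hence, at every $(\nu,a)$,
\[
|\alpha_C^+-\alpha_C^-|\leq\eta\qquad\text{and}\qquad\dtv(\alpha_T^+,\alpha_T^-)\leq\eta .
\]

Write $P^\pm:=P^N_{\tau,\alpha^\pm}$, with expectations $P^\pm[\cdot]$, and $p_i^\pm:=\alpha_T^\pm(\nu_i,a_i)$. A prefix has $P^\pm$-probability $\prod_{i=1}^N\tau(\nu_i)(a_i)\,p_i^\pm(\nu_{i+1})$. On the support of $P^+$ we therefore have
\[
P^-\geq r_1\cdots r_N\,P^+,\qquad\text{where }\;
r_i:=\min\Bigl\{1,\frac{p_i^-(\nu_{i+1})}{p_i^+(\nu_{i+1})}\Bigr\}.
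\]
Under $P^+$, given the prefix up to $a_i$, the region $\nu_{i+1}$ has distribution $p_i^+$. So by~\eqref{eq:tv}, $1-r_i$ has conditional mean $\dtv(p_i^+,p_i^-)\leq\eta$. Multiplying a number in $[0,1]$ by $r_i$ lowers it by at most $1-r_i$. Thus every $[0,1]$-valued function $f$ of the prefix satisfies
\[
P^-[f]\;\geq\;P^+[f\,r_1\cdots r_N]\;\geq\;P^+[f]-\sum_{i=1}^NP^+[1-r_i]\;\geq\;P^+[f]-N\eta .
\]

Taking indicators for $f$ gives $\dtv(P^+,P^-)\leq N\eta\leq\epsilon$. Taking $f=F/(Nc)$, with $F:=\sum_{i=1}^N\alpha_C^+(\nu_i,a_i)$, gives
\[
\E^N_{\tau,\alpha^+}\leq P^-[F]+N^2c\,\eta\leq\E^N_{\tau,\alpha^-}+N\eta+N^2c\,\eta=\E^N_{\tau,\alpha^-}+\epsilon .
\]
Exchanging the two adversaries completes the proof. \qed
\end{proof}

\section{Remaining Proofs}

\transfer*
\begin{proof}
For \textbf{A}, let $v(\nu):=\inf\{\E_\sigma(s)\mid\phi(s)=\nu\}$ and $\alpha_C(\nu,a):=\min\Cost^*(\nu,a)$. By~\eqref{eq:series}, whenever $\phi(s)=\nu$,
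\[
\E_\sigma(s)\geq\sum_a\sigma(s)(a)\Bigl(\alpha_C(\nu,a)+\sum_\mu T^\phi(s,a)(\mu)\,v(\mu)\Bigr).
\]
For each $\nu$, take a sequence $s_k\in\phi^{-1}(\nu)$ with $\E_\sigma(s_k)\to v(\nu)$. Along a subsequence, the finitely many probability vectors $\sigma(s_k)$ and $T^\phi(s_k,a)$ converge. Call their limits $\tau(\nu)$ and $\alpha_T(\nu,a)$. Then $\alpha$ is an adversary because $T^*(\nu,a)$ is closed, and $\tau=\tau'$ if $\sigma=\tau'\circ\phi$.

If $0\leq p_k\to p$ and $w\in[0,\infty]$, then $\liminf p_kw\geq pw$. The displayed inequality therefore passes to the limit, and gives
\[
v\geq\Cost_{\tau,\alpha}+T_{\tau,\alpha}v .
\]
Iterating and using $v\geq0$, we see that $v$ dominates every partial sum of $\sum_iT_{\tau,\alpha}^i\Cost_{\tau,\alpha}$. Hence $\E_{\tau,\alpha}\circ\phi\leq v\circ\phi\leq\E_\sigma$.

For \textbf{B}, let $\sigma:=\tau\circ\phi$, $n\geq2$ and $\beta:=1-1/n$. The function
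\[
V_n:=\sum_{i\geq0}\beta^i\,T_\sigma^i\min\{\Cost_\sigma,n\}
\]
is bounded and satisfies $V_n\leq\Cost_\sigma+\beta T_\sigma V_n$. Let $v(\nu)$ be its supremum on $\phi^{-1}(\nu)$, and pick $s_\nu\in\phi^{-1}(\nu)$ with $V_n(s_\nu)\geq v(\nu)-n^{-2}$. For the adversary $\alpha_T(\nu,a):=T^\phi(s_\nu,a)$, $\alpha_C(\nu,a):=\Cost(s_\nu,a)$, we obtain
\[
v\leq n^{-2}+\Cost_{\tau,\alpha}+\beta\,T_{\tau,\alpha}v .
\]
When we iterate, the remainder $\beta^kT_{\tau,\alpha}^kv$ tends to $0$, and the constants sum to $n^{-2}/(1-\beta)=1/n$. Thus $V_n\leq v\circ\phi\leq1/n+\sup_\alpha\E_{\tau,\alpha}\circ\phi$. As $n\to\infty$, $V_n$ increases to $\E_\sigma$ by~\eqref{eq:series} and monotone convergence. \qed
\end{proof}

\bounds*
\begin{proof}
$\M_\B$ abstracts $\M$ through $s\mapsto[s]_\B$. The two inner inequalities follow from Lemma~\ref{lem:transfer} by taking the infimum over $\sigma$ in \textbf{A} and over $\tau$ in \textbf{B}.

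For the outer ones, let $\phi:\B\to\A$ send each region to the region containing it. Taking images under $\phi$ is continuous and sends $T_\B(s,a)$ to $T_\A(s,a)$, so it maps $T_\B^*(\mu,a)$ into $T_\A^*(\phi(\mu),a)$. Also $\Cost_\B^*(\mu,a)\subseteq\Cost_\A^*(\phi(\mu),a)$. Hence $\M_\A$ abstracts the MDP defined by any adversary $\gamma$ of $\M_\B$. For all strategies $\sigma$ on $\B$ and $\tau$ on $\A$, the lemma gives
\[
\E_\A^{\min}\circ\phi\leq\E_{\sigma,\gamma}
\qquad\text{and}\qquad
\E_{\tau\circ\phi,\gamma}\leq\sup_\alpha\E_{\tau,\alpha}\circ\phi .
\]
In the first inequality take the infimum over $\sigma$ and $\gamma$. In the second take the supremum over $\gamma$, and then the infimum over $\tau$. \qed
\end{proof}

\total*
\begin{proof}
Let $c$ bound the costs. Choose positive integers $m\geq4H$ and $k$ with $2^{1-k}mc\leq\epsilon/2$. Let $\delta$ satisfy Theorem~\ref{thm:main} both for horizon $m$ with tolerance $1/4$ and for horizon $km$ with tolerance $\epsilon/2$. Fix $\A$ with $\delta(\A)\leq\delta$, and a strategy $\tau$ on $\A$.

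Apply Lemma~\ref{lem:transfer}\,\textbf{A} to the strategy $s\mapsto\tau([s]_\A)$, with the cost replaced by the indicator of $\St\setminus\Goal$. This replacement leaves $T_\A^*$ unchanged. We obtain transitions $\alpha_T$ under which $\tau$ spends at most $H$ expected steps outside the goal, from any region. The goal is absorbing, so the probability of being outside it after $m$ transitions is at most $H/m\leq1/4$. By Theorem~\ref{thm:main}, this probability is at most $1/2$ for every adversary and initial region.

By the Markov property, the probability of being outside the goal after $jm$ transitions is then at most $2^{-j}$. So under any adversary, the steps after the first $km$ have expected cost at most $\sum_{j\geq k}2^{-j}mc\leq\epsilon/2$. For all $\alpha^+,\alpha^-$ it follows that
\[
\E_{\tau,\alpha^+}\leq\E^{km}_{\tau,\alpha^+}+\epsilon/2\leq\E^{km}_{\tau,\alpha^-}+\epsilon\leq\E_{\tau,\alpha^-}+\epsilon .
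\]
Take the supremum over $\alpha^+$, and then the infimum over $\alpha^-$ and $\tau$. \qed
\end{proof}

\end{document}
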